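\documentclass[conference,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The per Soliton Capacity and the Spectral Efficiency Limit of the Adiabatic Soliton Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching upper and lower capacity bounds are proven for optical solitons perturbed by amplifier noise. The model is adiabatic: radiation is neglected, solitons evolve independently, and they are launched above the noise level. The receiver observes all four parameters of every soliton, but not the launch order. For an amplitude-modulated train on a fixed link at a fixed symbol rate, the capacity per soliton is $\log\log\mathrm{SNR}$ plus an explicit constant plus $o(1)$. The known law $\frac12\log\mathrm{SNR}$ holds only until timing jitter reorders the pulses. If all four parameters are modulated, with a bounded number of solitons per second per hertz, the spectral efficiency of a weak-noise link is bounded uniformly in power and bandwidth. Its low-noise asymptote is found in closed form.
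\end{abstract}

\section{Introduction}
Amplifier noise, dispersion and the Kerr effect together limit the rate of a long optical fibre link. The rates of conventional systems peak at a finite launch power \cite{Essiambre}, and a central question is whether other signals can avoid this ``nonlinear Shannon limit''. For discretised models the capacity is at most $\log(1+\mathrm{SNR})$ \cite{Kramer}, where SNR is the signal-to-noise ratio. Lower bounds growing as $\frac12\log\mathrm{SNR}$ are known at zero dispersion \cite{Turitsyn} and for a split-step model with a fixed number of samples \cite{Sefidgaran}.

Solitons are natural candidates for high-power signalling, because noiseless propagation preserves their eigenvalues \cite{Nyu,Yousefi}. Shevchenko et al.\ \cite{Source,Journal} studied the noncentral chi-squared law of a noisy soliton amplitude. They proved that this scalar channel carries at least $\frac12\log\mathrm{SNR}$ per soliton asymptotically, and they left the capacity in bit/s/Hz open \cite[footnote~1]{Source}. A soliton occupies a fixed time--bandwidth product, so the scalar law suggests an unbounded spectral efficiency.

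The scalar channel presumes that each received soliton can be matched to its launch slot. However, the variance of the Gordon--Haus (GH) jitter \cite{GH} is proportional to the soliton energy. On any fixed link, the presumption therefore fails as the SNR grows, and the receiver is left with a \emph{set} of solitons. Meron, Shtaif and Feder \cite{Meron} bounded the resulting loss by the entropy of the permutation and posed its determination as an open problem \cite[Sec.~V]{Meron}. Kazakopoulos and Moustakas \cite{KM} derived a low-noise rate formula that includes overlapping solitons. They found numerically that the GH effect reverses the growth of the rate for Gaussian inputs. Unordered outputs also arise in molecular communication \cite{Rose}, DNA storage \cite{DNA} and permutation channels \cite{Tang}. We know of no earlier converse that captures the GH loss for all soliton codes.

In this paper, we determine the capacity of the unordered channel in the adiabatic model that underlies \cite{Source}. For the amplitude-modulated train of \cite{Source}, Theorem~\ref{t:gap} gives the capacity $C(\rho)$ at SNR $\rho$ up to a universal additive constant. Theorem~\ref{t:loglog} shows that, on a fixed link with symbol period $T_s$,
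\begin{equation}\label{intro1}
C(\rho)=\log\log\rho+\log\frac{3T_s}{\pi\gamma N_{\rm ASE}\mathcal L}+o(1)
\end{equation}
nats per soliton as $\rho\to\infty$. Here $\gamma$ is the Kerr coefficient, $\mathcal L$ is the link length and $N_{\rm ASE}$ is the accumulated noise spectral density. The reason is simple. An octave of amplitudes near $A$ contains of order $\sqrt A$ distinguishable levels, but the jitter smears them over of order $\sqrt A$ slots. All octaves thus offer the same number of distinguishable states per slot, much as in noncoherent fading \cite{Lapidoth}.

Theorem~\ref{t:se} answers the bit/s/Hz question in the same model. It allows arbitrary modulation of amplitude, frequency, position and phase, with at most $\delta\le1/2$ solitons per second per hertz. On a weak-noise link, the supremum of the spectral efficiency over all powers and bandwidths is finite. As the noise tends to zero, it equals
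\begin{equation}\label{intro2}
\delta\log\frac{c_*|\beta_2|}{\delta\gamma^2N_{\rm ASE}^2\mathcal L}+o(1),\qquad c_*=2.63\ldots,
\end{equation}
where $\beta_2$ is the dispersion coefficient.

These are theorems about the model of Section~II. We do not derive that model from the wave equation, and our converses do not cover general waveforms.

\section{The Master Equation and the Unordered Soliton Channel Model}

\subsection{Waveform channel}
Measure time in units of $T_s$ and distance in units of $T_s^2/|\beta_2|$. With anomalous dispersion and ideal distributed amplification, the normalised field obeys
\begin{equation}\label{NLSE}
iq_z+\tfrac12q_{tt}+|q|^2q=\mathsf n(z,t),\qquad 0\le z\le L,
\end{equation}
where $\mathsf n$ is circular white Gaussian noise of intensity $D$, normalised as in \cite{Journal}. A soliton has the form $A\sech[A(t-T)]e^{i\Omega(t-T)+i\phi}$. Adiabatic perturbation theory \cite[Ch.~5]{Iannone}, \cite{Derevyanko} discards the radiation and leads to the It\^o system
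\begin{equation}\label{SDE}
\begin{aligned}
\dd A&=D\,\dd z+\sqrt{DA}\,\dd w_1,\\
\dd\Omega&=\sqrt{DA/3}\,\dd w_2,\\
\dd T&=\Omega\,\dd z+\sqrt{\pi^2D/(12A^3)}\,\dd w_3,\\
\dd\phi&=\tfrac12(A^2+\Omega^2)\,\dd z+\Omega\,(\dd T-\Omega\,\dd z)\\
&\quad+\sqrt{(12+\pi^2)D/(36A)}\,\dd w_4,
\end{aligned}
\end{equation}
with independent Wiener processes $w_i$. The amplitude marginal of \eqref{SDE} is exactly the noncentral chi-squared law used in \cite{Source}, with $\sigma_{\rm N}^2=DL/2$. We work with \eqref{SDE} without linearising it. Put $N=DL$ and
\[
\mu\triangleq\frac{LN}{12}=\frac{\gamma N_{\rm ASE}\mathcal L}{12T_s},\qquad
\nu\triangleq N^2L=\frac{\gamma^2N_{\rm ASE}^2\mathcal L}{|\beta_2|}.
\]

A codeword is a finite list of solitons. \emph{We assume that each follows an independent copy of \eqref{SDE}, even when trajectories cross.} The channel output $\mathcal Y$ is the unordered set of the quadruples $(A,\Omega,T,\phi\bmod2\pi)$ at $z=L$. Any waveform built from the received solitons is a function of $\mathcal Y$. Shifts caused by collisions are treated in Corollary~\ref{c:coll}.

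\subsection{Discrete-time channel}
Rescale distance to $s=z/L\in[0,1]$, keeping the names $w_i$ for the rescaled Wiener processes. Integrals over $s$ run from $0$ to $1$. The process $R_s=2\sqrt{A/N}$ is a four-dimensional Bessel process, $\dd R=\dd w_1+3\,\dd s/(2R)$. Write $x=R_0$ and $y=R_1$.

From now on, unprimed parameters are launched and primed ones are received. We refer both to the middle of the link:
\begin{align*}
\bar T&=T+L\Omega/2,&\bar\phi&=\phi+L(A^2+\Omega^2)/4,\\
\bar T'&=T'-L\Omega'/2,&\bar\phi'&=\phi'-L(A'^2+\Omega'^2)/4.
\end{align*}
These changes of variables have unit Jacobian. One soliton has input $X=(x,\Omega,\bar T,\bar\phi)$ and output $Y=(y,\Omega',\bar T',\bar\phi')$. Define
\begin{equation}\label{sigmas}
\begin{gathered}
\sigma_\Omega^2=\frac{N^2x^2}{12},\qquad
\sigma_T^2=\mu^2x^2+\frac{c_T^2}{N^2x^6},\\
\sigma_\phi^2=\frac{\nu^2x^6}{768}+\frac{c_\phi^2}{x^2},
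\end{gathered}
\end{equation}
where $c_T^2=16\pi^2/3$ and $c_\phi^2=(12+\pi^2)/9$. Integration of \eqref{SDE} gives the exact input--output relation
\begin{equation}\label{io}
\begin{aligned}
y&=x+Z_1,\qquad\Omega'=\Omega+\sigma_\Omega Z_2,\\
\bar T'&=\bar T+\sigma_TZ_3,\\
\bar\phi'&=\bar\phi+\Omega\sigma_TZ_3+\sigma_\phi Z_4\pmod{2\pi}.
\end{aligned}
\end{equation}
Here, with $\omega_s=\int_0^sR\,\dd w_2$ and $\mathcal E[f]=\int f\,\dd s-(f_0+f_1)/2$,
\begin{equation}\label{Z}
\begin{aligned}
Z_1&=R_1-x,\qquad Z_2=\omega_1/x,\\
\sigma_TZ_3&=\sqrt{12}\,\mu\,\mathcal E[\omega]+\frac{c_T}{N}\int R^{-3}\dd w_3,\\
\sigma_\phi Z_4&=\nu\,\mathcal E\Big[\frac{R^4}{32}+\frac{\omega^2}{24}\Big]+c_\phi\int R^{-1}\dd w_4\\
&\quad+\frac{c_T}{\sqrt{12}}\int\omega R^{-3}\dd w_3.
\end{aligned}
\end{equation}
The law of $Z\in\mathbb R^4$ depends only on $(x,\nu)$.

Let $\chi(\sigma)$ be $\log2\pi$ minus the entropy of an $\mathcal N(0,\sigma^2)$ variable reduced modulo $2\pi$. This function is decreasing. The wrapped density is at most $1/(2\pi)+1/(\sqrt{2\pi}\sigma)$, and wrapping has a vanishing effect on the entropy as $\sigma\to0$. Hence
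\begin{equation}\label{chi}
e^{\chi(\sigma)}\le1+\frac{\sqrt{2\pi}}{\sigma},\qquad
\lim_{\sigma\to0}\sigma e^{\chi(\sigma)}=\sqrt{\frac{2\pi}{e}}.
\end{equation}

\section{Main results}
Logarithms are natural. The letter $K$ denotes a universal constant that may change from line to line, and $K_\ell$ and $K_\eta$ depend only on their subscripts. A rate is achievable if the average error probability can be made to vanish with the block length. We consider two signal sets.

\emph{Amplitude-modulated trains.} As in \cite{Source}, soliton $k=1,\dots,n$ has $T_k=k$ and $\Omega_k=\phi_k=0$. Every codeword has mean amplitude at most $\rho\sigma_{\rm N}^2$, that is, $\sum_kx_k^2\le2\rho n$. We also require $x_k\ge x_0$ for a fixed floor $x_0\ge\max\{1,2/\sqrt N\}$. This excludes pulses below the noise level or wider than a slot (cf.\ \cite[Sec.~III-A]{Journal}). The capacity per soliton is denoted by $C(\rho)$.

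\emph{General soliton signals.} A codeword of duration $\mathcal T$ and bandwidth $W$ has at most $\delta W\mathcal T$ solitons. Their parameters are arbitrary subject to
\[
0\le T_k\le\mathcal T,\quad|\Omega_k|\le\pi W,\quad A_k\le W,\quad x_k\ge x_0\ge1.
\]
The third condition keeps the spectral width of each pulse below $W$. There is no other power constraint. Let $S(\delta,\nu,x_0)$ be the supremum over $W$ of the achievable rate per unit of $W\mathcal T$, with $\mathcal T\to\infty$ at fixed $W$. By scaling, it depends on the link only through $\nu$.

The first two lemmas concern a single soliton.

\begin{lemma}\label{l:noise}
Let $G$ be standard Gaussian in $\mathbb R^4$. For all $x\ge1$ and $\nu>0$:

(a) $\E|Z|^{1/4}\le K$.

(b) The total variation (TV) distance between the laws of $Z$ and $G$ is at most $Kx^{-1/3}$.

(c) For any fixed input with first coordinate $x$,
\[
h(Y)\ge\log\big[2\pi(2\pi e)^{3/2}\sigma_\Omega\sigma_T\big]-\chi(\sigma_\phi)-Kx^{-1/4}.
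\]
\end{lemma}
\begin{IEEEproof}
Put $\Delta=1+\sup_s|R_s-x|$, $m=\min_sR_s/x$ and $J=x^2\int R^{-2}\dd s$. Then $R\le x\Delta$. Since $R$ is the modulus of a Brownian motion, each moment of $\Delta$ is bounded uniformly in $x$. Since $R^{-2}$ is a supermartingale, $\E J\le1$ and $\Pr(m\le t)\le t^2$.

(a) We have $\sigma_\phi\ge\max\{\nu x^3,1/x\}/K$ and $|\mathcal E[R^4]|\le Kx^3\Delta^4$. The It\^o isometry, applied to \eqref{Z} conditionally on the path $R$, gives $\E[\,|Z|\mid R\,]\le K\Delta^4m^{-3}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E|Z|^{1/4}\le K(\E\Delta^2\;\E m^{-3/2})^{1/2}\le K.
\]

(b) We may assume that $x$ is large. The processes $w_3,w_4$ enter \eqref{Z} only through
\begin{align*}
U_1&=x^3\int R^{-3}\dd w_3,\\
U_2&=x\int R^{-1}\dd w_4+\frac{c_Tx}{\sqrt{12}\,c_\phi}\int\omega R^{-3}\dd w_3.
\end{align*}
Given $(R,\omega)$, this pair is centred Gaussian. With probability at least $1-K/x$ we have $\Delta\le\sqrt x$ and $\sup|\omega|\le x^{3/2}$, and then its covariance is $I+O(x^{-1/2})$. Replacing it by an independent standard pair therefore costs $Kx^{-1/2}$ in TV.

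Next, by Girsanov's theorem, the relative entropy of the law of $R$ with respect to that of $x+w_1$ is at most $\frac98\E\int R^{-2}\dd s\le9/(8x^2)$. By Pinsker's inequality, replacing $R$ by $x+w_1$, also inside $\omega$, costs $K/x$.

After both replacements $Z=G+E$, where $G_1=w_1(1)$, $G_2=w_2(1)$ and
\begin{align*}
\sigma_TG_3&=\sqrt{12}\,\mu x\,\mathcal E[w_2]+c_TU_1/(Nx^3),\\
\sigma_\phi G_4&=\nu x^3\mathcal E[w_1]/8+c_\phi U_2/x.
\end{align*}
The vector $G$ is standard, because $\mathcal E[w_i]$ has variance $1/12$ and is independent of $w_i(1)$. The remainder $E$ lies in the Wiener chaoses of order at most four, and $\E|E|^2\le K/x^2$.

Expand $E=\sum_{|\alpha|\le4}e_\alpha H_\alpha(G)$ in orthonormal Hermite polynomials. The coefficients are functions of the Gaussian directions orthogonal to $G$, and $\sum\E|e_\alpha|^2\le K/x^2$. With probability at least $1-K/x$, all $|e_\alpha|\le x^{-1/2}$. Condition on such coefficients. On the ball $|g|\le\log x$, the polynomial $E(g)$ and its gradient are $O(x^{-1/2}\log^4x)$. The map $g\mapsto g+E(g)$ is therefore injective there. It sends the Gaussian measure on the ball to a measure whose density, on the image, is the Gaussian density times $1+O(x^{-1/2}\log^5x)$. The ball has mass at least $1-K/x$, and (b) follows.

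(c) Let $f$ be the density of $(Z_1,Z_2,Z_3,\sigma_\phi Z_4\bmod2\pi)$, and let $g$ be the corresponding density for $G$. By \eqref{io}, $h(Y)=h(f)+\log(\sigma_\Omega\sigma_T)$. It suffices to show that $h(f)\ge h(g)-Kx^{-1/4}$.

We first bound $\int f^2$. Given $R$, the pair $(Z_2,Z_3)$ is Gaussian. The Cauchy--Schwarz inequality gives $\int R^2\dd s\ge x^2/J$ and $\int(s-c)^2R^2\dd s\ge x^2/(16J)$ for every real $c$. Since $\mathcal E[\omega]=\int(\frac12-s)R\,\dd w_2$, it follows that
\begin{align*}
\mathrm{Var}(Z_2\mid R)&\ge1/J,\\
\mathrm{Var}(Z_3\mid Z_2,R)&\ge\min\{3/(4J),\Delta^{-6}\}.
\end{align*}
Given $(R,w_2,w_3)$, the variable $\sigma_\phi Z_4$ is Gaussian with variance $c_\phi^2J/x^2$. The conditional density of the last three coordinates given $R$ is thus at most $K(\sqrt J+x)(\sqrt J+\Delta^3)$, which has mean at most $Kx$. The density of $y$ is
\[
\frac{y^2}{x}e^{-(x^2+y^2)/2}I_1(xy)\le\Big(\frac yx\Big)^{3/2}e^{-(y-x)^2/2}\le K,
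\]
because $I_1(u)\le e^u/\sqrt{2\pi u}$. As $\int f^2$ is the mean of $f$ under $f$, we obtain $\int f^2\le Kx$.

Let $d\le Kx^{-1/3}$ be the TV distance between $f$ and $g$. Write $f=(1-d)f_0+df_1$ and $g=(1-d)f_0+dg_1$ with probability densities $f_0,f_1,g_1$. From $f_1\le f/d$ we get $h(f_1)\ge-\log\int f_1^2\ge-\log(Kx/d^2)$. From $g_1\le g/d$ and the maximum-entropy bound we get $h(g_1)\le\log(Kd^{-3/2})$. The entropy of a two-component mixture exceeds the mean entropy of its components by an amount between $0$ and the binary entropy $H_2(d)$. Hence
\[
h(g)-h(f)\le H_2(d)+d\log(Kxd^{-7/2})\le Kx^{-1/4}.
\]
\end{IEEEproof}

Since $Z$ has heavy tails, we use the test densities
\[
f_\eta(t)=(1-\eta)\frac{e^{-t^2/2}}{\sqrt{2\pi}}+\frac{\eta}{\pi(1+t^2)},\qquad0<\eta<1.
\]
The function $\log f_\eta$ is $K_\eta$-Lipschitz and grows logarithmically in modulus. Lemma~\ref{l:noise}(a) gives uniform integrability, so Lemma~\ref{l:noise}(b) yields
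\begin{equation}\label{test}
\E\log f_\eta(\lambda Z_i)\ge\log\frac{1-\eta}{\sqrt{2\pi e}}-o(1)
\end{equation}
as $x\to\infty$ and $\lambda\to1$, uniformly in $\nu$.

An \emph{$\ell$-cell at level $a\ge1$} is a set of inputs in which $x\in[a,a+\ell)$, the phase is arbitrary, and $\Omega$ and $\bar T$ lie in intervals of lengths $\ell\sigma_\Omega(a)$ and $\ell\sigma_T(a)$. Across a cell, each of $\sigma_\Omega,\sigma_T,\sigma_\phi$ changes by a factor of at most $r=(1+\ell/a)^3$. Let $\log v$ be the supremum of $I(X;Y)$ over input laws on the cell.

\begin{lemma}\label{l:cell}
(a) For $\ell\ge1$,
\[
\log v\le d\log\frac{\ell}{\sqrt{2\pi e}}+\chi\Big(\frac{\sigma_\phi(a)}r\Big)+\epsilon(\ell,a),
\]
where $d=3$ and $\epsilon(\ell,a)=K(r\ell^{-1/8}+\log r+a^{-1/4})$. If the inputs are restricted to $\Omega=0$, the bound holds with $d=2$.

(b) If $\ell=1$ and the inputs are restricted to $\Omega=\phi=0$, then $v\le K$.

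(c) For fixed $\nu$, $\lim_{\ell\to0}\limsup_{a\to\infty}\log v=0$, uniformly over the cells at each level.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{l:noise}(c) bounds $h(Y|X)$ from below. We bound $h(Y)$ by the sum of its four marginal entropies.

Suppose that $U$ lies in an interval $\mathcal J$ of length $\ell\ge1$, and that $\zeta$ depends arbitrarily on $U$. Take the cross entropy of $U+\zeta$ with the density proportional to $(1+\mathrm{dist}(t,\mathcal J)/\sqrt\ell)^{-2}$, whose normaliser is $\ell+2\sqrt\ell$. Using $\log(1+t)\le4t^{1/4}$, we get
\begin{equation}\label{box}
h(U+\zeta)\le\log\ell+2\ell^{-1/2}+8\ell^{-1/8}\,\E|\zeta|^{1/4}.
\end{equation}

For (a), apply \eqref{box} and Lemma~\ref{l:noise}(a) to $y$, $\Omega'/\sigma_\Omega(a)$ and $\bar T'/\sigma_T(a)$, and use $h(\bar\phi')\le\log2\pi$. If $\Omega=0$, bound $h(\Omega')$ instead by the Gaussian entropy, using $\E[\Omega'^2|X]=N^2(x^2+2)/12$.

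For (b), $\bar\phi=\nu x^4/64$ ranges over an interval of length at most $K\sigma_\phi(a)$. Wrapping does not increase entropy, so \eqref{box} gives $h(\bar\phi')\le\min\{\log2\pi,\log\sigma_\phi(a)+K\}$. By \eqref{chi}, $h(\bar\phi')+\chi(\sigma_\phi(a)/r)\le K$. The other marginals are treated as in (a).

For (c), take the cross entropy of each of the three normalised marginals with a translate of $f_\eta$. By \eqref{test}, each has entropy at most $\frac12\log2\pi e-\log(1-\eta)+K_\eta\ell+o(1)$ as $a\to\infty$. Also $\chi(\sigma_\phi(a)/r)\to0$. Let $\ell\to0$ and then $\eta\to0$.
\end{IEEEproof}

The next two lemmas handle the loss of order. The first describes a codeword by a histogram, as is customary for shuffling channels \cite{DNA}. The second adapts the classical threshold decoder.

\begin{lemma}\label{l:conv}
Partition the allowed inputs into countably many parts $c$, of one-soliton capacities $\log v_c\le\log v_*$. Give part $c$ a cost $\kappa_c\ge0$. Suppose that every codeword has at most $n$ solitons and total cost at most $n\kappa$. Put $\Lambda=n^{-1}\sum_cv_ce^{-\kappa_c}$. Then the message $M$ satisfies
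\begin{equation}\label{conv}
I(M;\mathcal Y)\le n\,[\,1+\log(v_*+\Lambda)+\kappa\,].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $n_c$ count the solitons launched in part $c$, and let $u_c=\E n_c$. Given the counts, list the solitons part by part. Then $\mathcal Y$ is a function of the outputs of independent channels, of which $n_c$ have inputs in $c$. Hence
\begin{equation}\label{counts}
I(M;\mathcal Y)\le H\big((n_c)_c\big)+\sum_cu_c\log v_c.
\end{equation}
Cross entropy with the geometric law of mean $m_c$ gives $H(n_c)\le u_c\log(1+1/m_c)+m_c$. Choose $m_c=v_ce^{-\kappa_c}/\Lambda$, so that $\sum m_c=n$. The right side of \eqref{counts} is then at most $n+\sum_cu_c\log(v_c+\Lambda e^{\kappa_c})$, which gives \eqref{conv}.
\end{IEEEproof}

\begin{lemma}\label{l:ach}
Split $n$ solitons into groups of size $b$, and let $j(k)$ be the group of soliton $k$. Let its input be determined by $k$ and a symbol $\theta_k$, drawn i.i.d.\ with density $p$. Let $Q\ge0$ satisfy $\sum_j\int Q(\theta,j|Y)\,\dd\theta\le1$ for every $Y$. Here $b$, $p$ and $Q$ may depend on $n$. If
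\begin{equation}\label{thr}
\frac1n\sum_{k=1}^n\log\frac{Q(\theta_k,j(k)|Y_k)}{p(\theta_k)}\ge\Gamma+\frac{\log b!}{b}
\end{equation}
with probability tending to one, then every rate below $\Gamma$ per soliton is achievable.
\end{lemma}
\begin{IEEEproof}
Draw the codewords independently. Accept a codeword if \eqref{thr} holds for some ordering $\pi$ of $\mathcal Y$. The true codeword is accepted with probability tending to one. Any other codeword is independent of $\mathcal Y$. For it, with $Q_j(Y)=\int Q(\theta,j|Y)\dd\theta$, the conditional mean of $\sum_\pi\prod_kQ(\theta_k,j(k)|Y_{\pi(k)})/p(\theta_k)$ is at most
\[
\sum_\pi\prod_kQ_{j(k)}(Y_{\pi(k)})\le(b!)^{n/b}.
\]
Indeed, each assignment of outputs to groups arises from at most $(b!)^{n/b}$ orderings, and $\sum_jQ_j\le1$. By Markov's inequality, a wrong codeword is accepted with probability at most $e^{-n\Gamma}$. The union bound completes the proof.
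\end{IEEEproof}

We can now determine the capacity of the soliton train.

\begin{theorem}\label{t:gap}
There is a universal constant $K$ such that, for every link, every admissible floor $x_0$ and every $\rho\ge2x_0^2$,
\[
|C(\rho)-\log(1+V)|\le K,\qquad V\triangleq\frac1\mu\log\frac{1+\mu\sqrt{2\rho}}{1+\mu x_0}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\tau(x)=1+\mu x$, so that $V=\int_{x_0}^{\sqrt{2\rho}}\dd x/\tau(x)$.

For the converse, use $1$-cells at the levels $a_j=x_0+j$, $j\ge0$, with costs $a_j^2/(2\rho)$ and $\kappa=1$. Since $\sigma_T\ge\mu x$, at most $\min\{n,1+n/(\mu a_j)\}$ cells at level $a_j$ contain allowed inputs. Lemma~\ref{l:cell}(b) gives $v_*\le K$ and
\[
\limsup_{n\to\infty}\Lambda\le K\Big(1+\int_{x_0}^\infty\frac{e^{-x^2/2\rho}}{\tau(x)}\dd x\Big)\le K(1+3V).
\]
In the last step, the range $x>\sqrt{2\rho}$ contributes at most $\sqrt{2\rho}/\tau(\sqrt{2\rho})\le2V$. Now apply Lemma~\ref{l:conv} and Fano's inequality.

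For achievability, take $\theta=x$ with $p(x)=1/(V\tau(x))$ on $[x_0,\sqrt{2\rho}]$. Every codeword then meets the energy constraint. Use groups of $b$ consecutive slots and
\[
Q(x,j|Y)=f_\eta(y-x)\int_{(j-1)b}^{jb}f_\eta\Big(\frac{\bar T'-t}{\tau(x)}\Big)\frac{\dd t}{\tau(x)}.
\]
This $Q$ is admissible in Lemma~\ref{l:ach}. For the true input, the Lipschitz property of $\log f_\eta$ gives
\begin{equation}\label{metric}
\begin{aligned}
\log\frac Qp\ge{}&\log(bV)+\log f_\eta(Z_1)\\
&+\log f_\eta(\sigma_TZ_3/\tau)-K_\eta b/\tau.
\end{aligned}
\end{equation}
The right sides are i.i.d.\ over the solitons and integrable. The floor ensures $c_T/(Nx^3)<2$, so $\sigma_T\le2\tau$. Take $b=1$ and $\eta=1/2$. Lemma~\ref{l:noise}(a) and the law of large numbers give $C\ge\log V-K$. Finally, $C\ge0$.
\end{IEEEproof}

For $\mu\sqrt\rho\le1$, Theorem~\ref{t:gap} reads $C=\frac12\log\rho+O(1)$, in agreement with \cite{Source}. Beyond that range the growth changes character. For example, take $\mathcal L=10^4$~km, $\gamma=1.3$~(W\,km)$^{-1}$, $N_{\rm ASE}=5.9\times10^{-17}$~J and $T_s=25$~ps. The jitter $\mu\sqrt{2\rho}$ then reaches a quarter of a slot at $\rho\approx37$~dB. The next theorem gives the exact asymptote \eqref{intro1}.

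\begin{theorem}\label{t:loglog}
For a fixed link, symbol rate and floor,
\[
\lim_{\rho\to\infty}\big[C(\rho)-\log\log\rho\big]=\log\frac1{4\pi\mu}.
\]
\end{theorem}
\begin{IEEEproof}
For the converse, fix $\ell\ge1$ and $\kappa>0$. Use $\ell$-cells at the levels $a_j=x_0+j\ell$, with costs $\kappa a_j^2/(2\rho)$. At most $1+n/(\ell\mu a_j)$ cells are needed at level $a_j$. By Lemma~\ref{l:cell}(a) with $d=2$ and by \eqref{chi}, $v_*$ is finite and independent of $\rho$, and the cells at level $a_j$ have
\[
v\le\frac{\ell^2}{2\pi e}\,e^{K\ell^{-1/8}+o(1)},\qquad j\to\infty.
\]
Moreover, $\sum_j(\ell/a_j)e^{-\kappa a_j^2/2\rho}=\frac12\log\rho+O(1)$. Hence, as $\rho\to\infty$,
\[
\limsup_{n\to\infty}\Lambda\le e^{K\ell^{-1/8}+o(1)}\,\frac{\log\rho}{4\pi e\mu}.
\]
Apply Lemma~\ref{l:conv} and Fano's inequality, and then let $\ell\to\infty$ and $\kappa\to0$.

For achievability, use \eqref{metric} with the floor raised to $\log\rho$. Then $V\sim(\log\rho)/(2\mu)$. Uniformly on the support of $p$, we have $\tau\to\infty$ and $\sigma_T/\tau\to1$. For fixed $b$ and $\eta$, Lemma~\ref{l:ach} and \eqref{test} give
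\[
C(\rho)\ge\log\frac{(1-\eta)^2\log\rho}{4\pi e\mu}+\log b-\frac{\log b!}{b}-o(1).
\]
Let $\eta\to0$ and $b\to\infty$, and use $\log b-b^{-1}\log b!\to1$.
\end{IEEEproof}

An elastic collision preserves amplitudes and frequencies but shifts positions and phases. For a receiver that reports the eigenvalues found in each slot, the double-logarithmic law survives any such shifts of bounded mean size.

\begin{corollary}\label{c:coll}
Let the arrival times be shifted by amounts $s_k$ that depend arbitrarily on the transmitted codeword and the noise, with $\sum_k|s_k|\le n\bar s$ for a fixed $\bar s$. Let the receiver observe the unordered triples $(A_k',\Omega_k',\lfloor T_k'+s_k\rfloor)$. On a fixed link, the capacity of the amplitude-modulated train is then $\log\log\rho+O(1)$.
\end{corollary}
\begin{IEEEproof}
Given $\mathcal Y$, the new output is specified by the integers $\lfloor T_k'+s_k\rfloor-\lfloor T_k'\rfloor$, whose moduli sum to at most $n(\bar s+1)$. There are at most $[2e(\bar s+2)]^n$ such vectors. The converse bound thus increases by at most $\log[2e(\bar s+2)]$.

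The decoder above uses only $y$ and $\bar T'$, and now knows the latter to within $|s_k|+1$. This changes the left side of \eqref{thr} by at most $K_\eta(\bar s+1)/(\mu\log\rho)=o(1)$. The proof of Lemma~\ref{l:ach} is otherwise unchanged.
\end{IEEEproof}

We turn to general soliton signals. A soliton has four real parameters, so $\delta=1/2$ already uses all Nyquist dimensions. The independence assumption is physically appropriate for small $\delta$. The condition $\nu\le1$ below is mild: the link in the example has $\nu\approx3\times10^{-6}$ when $|\beta_2|=21.7$~ps$^2$/km.

\begin{theorem}\label{t:se}
Let $0<\delta\le1/2$, $0<\nu\le1$ and $x_0\ge1$.

(a) $S(\delta,\nu,x_0)\le\delta\log[K/(\delta\nu)]$.

(b) For fixed $\delta$ and $x_0$, as $\nu\to0$,
\begin{gather*}
S(\delta,\nu,x_0)=\delta\log\frac{c_*}{\delta\nu}+o(1),\\
c_*=\frac{9\pi}{e\,\mathrm{AGM}\big(\sqrt3\,\pi,\sqrt{4+\pi^2/3}\big)}=2.63\ldots,
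\end{gather*}
where AGM is the arithmetic--geometric mean.

(c) For fixed $\delta$ and $\nu$, $S(\delta,\nu,x_0)\to0$ as $x_0\to\infty$.
\end{theorem}
\begin{IEEEproof}
Put $\xi=\nu^{1/4}x$ and $u=\xi^4/16=A^2L$. By \eqref{sigmas}, $\sigma_\Omega\sigma_T=\nu^{1/2}\alpha(\xi)$ and $\sigma_\phi=\nu^{1/4}\beta(\xi)$, where
\[
\alpha^2=\frac{4(u^2+3\pi^2)}{27\xi^4},\qquad
\beta^2=\frac{u^2+4+\pi^2/3}{3\xi^2}.
\]
Thus $\alpha\ge(1+\xi^2)/K$ and $\beta\ge1/K$. Gauss's formula for the complete elliptic integral gives
\begin{align*}
\mathcal I&\triangleq\int_0^\infty\frac{\dd\xi}{\alpha\beta}\\
&=\int_0^\infty\frac{18\,\dd u}{\sqrt{(u^2+3\pi^2)(u^2+4+\pi^2/3)}}=ec_*.
\end{align*}

\emph{Converses.} Fix $W$ and put $n=\lfloor\delta W\mathcal T\rfloor$. Use $\ell$-cells with zero costs at the levels $a_j=x_0+j\ell$. Only finitely many levels occur, since $A\le W$. This condition also gives $\sigma_\Omega(a_j)\le2\pi W/a_j$. The values of $\bar T$ lie in an interval of length $\mathcal T+\pi WL$. As $\mathcal T\to\infty$, the number of cells at level $a_j$, divided by $n$, is therefore asymptotically at most
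\begin{equation}\label{ncells}
\frac{2\pi(1+\ell/a_j)}{\delta\ell^2\nu^{1/2}\alpha(\xi_j)},\qquad\xi_j=\nu^{1/4}a_j.
\end{equation}
This bound does not depend on $W$.

Let $\ell\ge1$. Lemma~\ref{l:cell}(a) and \eqref{chi} give $v_*\le K_\ell\nu^{-1/4}$ and
\begin{equation}\label{riemann}
\limsup_{\mathcal T\to\infty}\delta\nu\Lambda\le\frac{2\pi}{(2\pi e)^{3/2}}\sum_{j\ge0}\ell\nu^{1/4}F_j,
\end{equation}
where, with $r_j=(1+\ell/a_j)^3$,
\[
F_j=\frac{r_j\,\nu^{1/4}e^{\chi(\sigma_\phi(a_j)/r_j)+\epsilon(\ell,a_j)}}{\alpha(\xi_j)}\le\frac{K_\ell}{1+\xi_j^2}.
\]
The sum in \eqref{riemann} is a Riemann sum of mesh $\ell\nu^{1/4}$. For $\ell=1$ it is at most $K$. Lemma~\ref{l:conv} and Fano's inequality then give (a).

Now let $\nu\to0$ with $\xi_j\to\xi>0$. Then $a_j\to\infty$, and \eqref{chi} shows that $\limsup F_j\le e^{K\ell^{-1/8}}\sqrt{2\pi/e}/(\alpha(\xi)\beta(\xi))$. By the reverse Fatou lemma, the right side of \eqref{riemann} has limit superior at most $e^{K\ell^{-1/8}}\mathcal I/e^2$. Since $v_*=o(1/\nu)$, Lemma~\ref{l:conv} and $\ell\to\infty$ give the upper bound in (b).

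For (c), fix $\varepsilon>0$. By Lemma~\ref{l:cell}(c), there is an $\ell>0$ such that all cells have $\log v\le\varepsilon$ once $x_0$ is large. Summing \eqref{ncells} shows that there are at most $\vartheta n$ cells for large $\mathcal T$, where $\vartheta=K_\ell/(\delta\nu x_0)$. The histogram then takes at most $\binom{n+\lfloor\vartheta n\rfloor}{n}$ values. By \eqref{counts},
\[
S\le\delta\,[\,\varepsilon+(1+\vartheta)\log(1+\vartheta)-\vartheta\log\vartheta\,].
\]
Let $x_0\to\infty$ and then $\varepsilon\to0$.

\emph{Achievability in (b).} Let $\mathcal I_\eta$ be the integral $\mathcal I$ restricted to $\xi\in[\eta,1/\eta]$. Choose $W$ above all the corresponding amplitudes. For small $\nu$ these amplitudes also exceed the floor. Draw $n$ solitons independently, with $\Omega$, $T$ and $\phi$ uniform on their ranges and with joint density
\[
p(X)=\frac{\nu}{4\pi^2W\mathcal T\,\mathcal I_\eta\,\sigma_\Omega\sigma_T\sigma_\phi},\qquad\eta\le\xi\le1/\eta.
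\]
Apply Lemma~\ref{l:ach} with $\theta=X$, a single group ($b=n$), and
\[
Q(X|Y)=\frac{1}{\sigma_\Omega\sigma_T\sigma_\phi}\sum_z\prod_{i=1}^4f_\eta(z_i).
\]
The sum runs over the solutions $Z=z$ of \eqref{io}, one for each winding of the phase. Integration over $\bar\phi$, $\bar T$, $\Omega$ and $x$, in that order, shows that $\int Q\,\dd X\le1$. For the true input,
\[
\log\frac Qp\ge\log\frac{4\pi^2W\mathcal T\mathcal I_\eta}{\nu}+\sum_{i=1}^4\log f_\eta(Z_i).
\]
We have $n^{-1}\log n!=\log n-1+o(1)$. Since $x\ge\eta\nu^{-1/4}$, the law of large numbers and \eqref{test} give
\[
S\ge\delta\log\frac{(1-\eta)^4\,\mathcal I_\eta}{e\delta\nu}-o(1),\qquad\nu\to0.
\]
Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

The inputs that attain \eqref{intro2} have $A^2L$ of order one. For these solitons the link is only a few dispersion lengths long. Part (c) shows that using only very energetic solitons drives the spectral efficiency to zero, whatever the code.

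\section{Conclusions}
In the adiabatic model of independent solitons, the amplitude resolution gained with energy is offset by timing jitter. The capacity of an amplitude-modulated train follows $\frac12\log\mathrm{SNR}$ up to the GH threshold. On a fixed link it remains unbounded, but grows as $\log\log\mathrm{SNR}$, with an additive constant independent of the dispersion. At a bounded time--frequency density of solitons, the spectral efficiency has a finite limit even when all four parameters are modulated. Extending these results to \eqref{NLSE} itself requires control of the radiation and of the noise acting during collisions, and remains open.

\end{document}
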